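\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}{\mathrm{int}\,}
\newcommand{\tw}{\tilde\omega}
\newcommand{\tO}{\tilde\Omega}

\begin{document}

\title{Control sets of nonautonomous linear systems, the center subbundle, and the Poincar\'e sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }We consider linear control systems whose bounded, locally $L^1$-continuous coefficients are driven by a flow on a compact connected metric space. The control range is bounded and convex with nonvoid interior, and it need not contain the origin. The autonomized system has a control set with nonvoid interior if and only if the driving flow is minimal, the unconstrained system is controllable, and some control staying away from the boundary of the control range yields a solution bounded for positive times. This control set is unique, it is bounded exactly when the homogeneous part has an exponential dichotomy, and we compute all its fibers. Its unbounded directions come from a center subbundle defined over an almost one-to-one extension of the driving flow. For periodic systems the inclusions of Colonius, Santana, and Setti are replaced by equalities. A quasi-periodic system in $\R^3$ shows that the extension cannot be avoided, that the center subbundle may be smaller than that of Sacker and Sell, and that fibers of the control set may be nonconvex.

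\textbf{Key words. }nonautonomous linear control system, control set, minimal flow, exponential dichotomy, almost one-to-one extension

\textbf{AMS subject classification.} 93B05, 34H05, 37B55, 34D09

\section{Introduction}

This paper determines the control sets with nonvoid interior for linear control systems driven by a continuous flow $(t,\omega)\mapsto\omega\cdot t$ on a compact connected metric space $\Omega$. The systems are
\begin{equation}
\dot x(t)=A(\omega\cdot t)x(t)+B(\omega\cdot t)u(t)+f(\omega\cdot t),\quad u(t)\in U. \label{sys}
\end{equation}
Here $A$, $B$, $f$ are bounded Borel maps on $\Omega$ with values in $\R^{d\times d}$, $\R^{d\times m}$, $\R^d$, and $t\mapsto(A,B,f)(\omega\cdot t)$ depends continuously on $\omega$ in the norm of $L^1([0,1])$. This covers continuous coefficients, in particular almost periodic ones on their hull, and all bounded measurable $T$-periodic coefficients on $\Omega=\R/T\mathbb Z$. The control range $U\subset\R^m$ is bounded and convex with nonvoid interior. These are standing assumptions. We put
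\[
\mathcal U=\{u\in L^\infty(\R,\R^m)\mid u(t)\in U\text{ almost everywhere}\}
\]
and write $\varphi(t;\omega,x,u)$ for the solution with value $x$ at time $0$. The homogeneous part is
\begin{equation}
\dot x(t)=A(\omega\cdot t)x(t). \label{hom}
\end{equation}
Taking $(\omega,x)$ as the state gives the autonomized system on $\Omega\times\R^d$.

The starting point is the main theorem of Colonius, Santana, and Setti \cite[Theorem 4.6]{CSS}. It assumes that the system is periodic and controllable without control restrictions, that $f=0$, and that $0\in\inn U$. Its conclusion is that there is exactly one control set $D^a$ with nonvoid interior, and that
\begin{equation}
Y\mathcal K^-\oplus\mathcal E^0\oplus Y^{-1}\mathcal K^+\subset\inn D^a\subset D^a\subset Y^{-1}\overline{\mathcal K^-}\oplus\mathcal E^0\oplus Y\mathcal K^+. \label{old}
\end{equation}
Here $\mathcal E^0$ is the center Floquet bundle, $\mathcal K^-$ and $\mathcal K^+$ are bounded subsets of the stable and the unstable bundle, and $Y$ is the $d$-th power of the monodromy. We drop all four assumptions, characterize the existence of $D^a$, and give an exact formula for it.

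Without Floquet theory the main problem is to find the right center subbundle. The natural candidates are the Sacker--Sell bundle of the spectral interval containing $0$ and the Oseledets space of the exponent $0$. Both fail, even for quasi-periodic systems. We construct the center subbundle from the adjoint solutions that are integrable on a half-line. In general it is continuous only over an almost one-to-one extension of $\Omega$.

For autonomous systems an exact formula is given in Colonius, Santana, and Viscovini \cite[Corollary 2.17]{CSV}. Nonlinear control systems over almost periodic and minimal flows are treated by Colonius and Wichtrey \cite{CW} and by Colonius and Fabbri \cite{CF}; the latter obtain control sets around nonautonomous equilibria. Kourliouros, Longo, and Rasmussen \cite{KLR} describe the minimal attractor of an exponentially stable linear differential inclusion. For null controllability with recurrent coefficients see Johnson and Nerurkar \cite{JN} and Fabbri, Novo, N\'u\~nez, and Obaya \cite{FNNO}. Colonius and Johnson \cite{CJ} give sufficient conditions for global null controllability for almost all $\omega$, or for a dense set of $\omega$. The description of null controllable sets by adjoint solutions is classical; cf. Schmitendorf and Barmish \cite{SB}. Further sources are named where they are used. To our knowledge the existence criterion, the center subbundle, and the formula for $D^a$ are new in the present generality.

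The paper is arranged as follows. Section \ref{S2} contains preliminaries. In Section \ref{S3}, Theorem \ref{Texist} settles existence and uniqueness of $D^a$. Section \ref{S4} constructs the center subbundle over a minimal flow. The main result, Theorem \ref{Tmain} in Section \ref{S5}, computes $D^a$ whenever it exists, and Corollary \ref{Cper} specializes to periodic systems. Section \ref{S6} determines the directions of $D^a$ at infinity. The examples in Section \ref{S7} show that the formula cannot be simplified to its periodic form.

\textbf{Notation:} Norms and scalar products are Euclidean. The fiber of $\mathcal M\subset\Omega\times\R^d$ is $\mathcal M_\omega=\{x\mid(\omega,x)\in\mathcal M\}$. Closure and interior of $\mathcal M$ are taken in $\Omega\times\R^d$, so $(\overline{\mathcal M})_\omega$ may be larger than $\overline{\mathcal M_\omega}$. The Grassmannian of $k$-dimensional subspaces of $\R^d$ is $\mathrm{Gr}_k$. Subbundles are always continuous.

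\section{Preliminaries\label{S2}}

In this section we collect some duality formulas, discuss controllability without control restrictions, and recall the spectral theorem of Sacker and Sell.

Let $X(t,\omega)$ be the matrix solution of (\ref{hom}) with $X(0,\omega)=I_d$. By Gronwall's inequality, $X$ is continuous and $\varphi$ is continuous on $\R\times\Omega\times\R^d\times L^\infty(\R,\R^m)$. Moreover, $\varphi$ is affine in $(x,u)$. Put $X^*(t,\omega)=(X(t,\omega)^{-1})^\top$. For given $\omega$ and $p\in\R^d$ we write $p(t)=X^*(t,\omega)p$ and call this an adjoint solution over $\omega$. It solves $\dot p=-A(\omega\cdot t)^\top p$, and
\begin{equation}
\langle p(t),\varphi(t;\omega,x,u)\rangle-\langle p,x\rangle=\int_0^t\langle p(s),B(\omega\cdot s)u(s)+f(\omega\cdot s)\rangle\,ds. \label{dual}
\end{equation}
With $a=\sup\|A\|$ one has $\|p(t)\|\le e^{a|t-s|}\|p(s)\|$, and hence
\begin{equation}
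\|p(t)\|\le e^a\int_t^{t+1}\|p(s)\|\,ds,\qquad\|p(t)\|\le e^a\int_{t-1}^{t}\|p(s)\|\,ds. \label{point}
\end{equation}
Define
\[
h(\omega,p)=\sup_{u\in U}\langle p,B(\omega)u+f(\omega)\rangle .
\]
For $t\ge0$ the supremum over $u\in\mathcal U$ of the right hand side of (\ref{dual}) equals $\int_0^th(\omega\cdot s,p(s))\,ds$; use controls with values in finite $\varepsilon$-dense subsets of $U$. This integral is continuous in $(\omega,p)$, and $|h(\omega,p)|\le\mathrm{const}\cdot\|p\|$.

We say that the \emph{unconstrained system is controllable} if the Gramian
\[
W(\tau,\omega)=\int_0^\tau X(t,\omega)^{-1}B(\omega\cdot t)B(\omega\cdot t)^\top X^*(t,\omega)\,dt
\]
is invertible for some $\omega$ and some $\tau>0$. For periodic systems this is the assumption made in \cite{CSS}. Let
\[
N(\omega)=\{p\in\R^d\mid B(\omega\cdot t)^\top p(t)=0\text{ for almost all }t\in\R\}.
\]
The next lemma is essentially known; cf. \cite{JN,FNNO}.

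\begin{lemma}\label{Lcontr}
Let the flow on $\Omega$ be minimal. Then the spaces $N(\omega)$ form an $X^*$-invariant subbundle $\mathcal N$, which has rank zero if and only if the unconstrained system is controllable. In this case there are $\tau,\kappa>0$ such that $W(\tau,\omega)$ is invertible for every $\omega$ and all adjoint solutions satisfy
\begin{equation}
\int_0^\tau\|B(\omega\cdot t)^\top p(t)\|\,dt\ge\kappa\int_0^\tau\|p(t)\|\,dt. \label{obs}
\end{equation}
\end{lemma}

\begin{proof}
The functions $g_n(\omega,p)=\int_{-n}^n\|B(\omega\cdot t)^\top p(t)\|\,dt$ are continuous, so $\mathcal N$ is closed. It is clearly invariant. Thus the sets $\{\omega\mid\dim N(\omega)\ge k\}$ are closed and invariant, and $\dim N(\omega)$ is constant by minimality. A map into $\mathrm{Gr}_k$ with closed graph is continuous, so $\mathcal N$ is a subbundle.

If some $W(\tau,\omega)$ is invertible, then $N(\omega)=\{0\}$. Conversely, let $\mathcal N$ have rank zero. The increasing open sets $\{g_n>0\}$ cover the compact set $\Omega\times\mathbb S^{d-1}$, hence one of them does. A time shift shows that $W(2n,\omega)$ is positive definite for all $\omega$. With $\tau=2n$, inequality (\ref{obs}) follows by compactness and homogeneity.
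\end{proof}

In the controllable case the matrix function
\[
\Lambda(t,\omega)=B(\omega\cdot t)^\top X^*(t,\omega)W(\tau,\omega)^{-1}X(\tau,\omega)^{-1}
\]
is bounded and Borel on $[0,\tau]\times\Omega$, and
\begin{equation}
\varphi(\tau;\omega,x,u+\Lambda(\cdot,\omega)y)=\varphi(\tau;\omega,x,u)+y\quad\text{for all }y\in\R^d. \label{steer}
\end{equation}
Since $W$ is continuous, $\varphi(t;\omega,x,\Lambda(\cdot,\omega)y)$ is continuous in $(t,\omega,x,y)$.

A linear flow on a vector bundle with compact base has an \emph{exponential dichotomy} if the bundle is the sum of two invariant subbundles on which the flow decays uniformly exponentially for $t\to\infty$ and for $t\to-\infty$, respectively. Passing to annihilators, one sees that this holds if and only if it holds for the dual flow. The \emph{spectrum} consists of all $\lambda\in\R$ for which the flow multiplied by $e^{-\lambda t}$ has no exponential dichotomy. Parts (i) and (ii) below are due to Sacker and Sell \cite{SS74,SS78}, and part (iii) to Johnson, Palmer, and Sell \cite{JPS}.

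\begin{theorem}\label{TSS}
Let $X$ be a continuous linear flow on a vector bundle of finite rank over a compact minimal flow.

(i) There is an exponential dichotomy if and only if no nonzero trajectory is bounded on $\R$.

(ii) The spectrum is a finite union of disjoint compact intervals $[a_j,b_j]$, and the bundle is the sum of corresponding invariant subbundles. For every $\varepsilon>0$ there is $c>0$ such that on the $j$-th subbundle
\[
c^{-1}e^{(a_j-\varepsilon)t}\|x\|\le\|X(t,\omega)x\|\le ce^{(b_j+\varepsilon)t}\|x\|,\quad t\ge0.
\]

(iii) Each $a_j$ and each $b_j$ is a Lyapunov exponent for some ergodic measure on the base.
\end{theorem}

For (\ref{hom}) we write $\R^d=L^-(\omega)\oplus L^0(\omega)\oplus L^+(\omega)$. The summands belong to the negative spectral intervals, to the interval containing $0$ (if there is one), and to the positive intervals.

\section{The autonomized system\label{S3}}

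In this section we decide when a control set with nonvoid interior exists.

For $z=(\omega,x)$ let $\varphi^a(t;z,u)=(\omega\cdot t,\varphi(t;\omega,x,u))$ and $\mathbf R^a(z)=\{\varphi^a(t;z,u)\mid t\ge0,\ u\in\mathcal U\}$. We use the notion of control set from \cite[Definition 4.4]{CSS}.

\begin{definition}\label{Dcs}
A control set is a nonvoid set $D^a\subset\Omega\times\R^d$ which is maximal subject to two requirements on each $z\in D^a$: (i) some trajectory starting in $z$ with $u\in\mathcal U$ stays in $D^a$ for all $t\ge0$, and (ii) $D^a\subset\overline{\mathbf R^a(z)}$.
\end{definition}

For $t\geq 0$ and $u\in\mathcal U$ the map $\varphi^a(t;\cdot,u)$ is a homeomorphism of $\Omega\times\R^d$ taking $\mathbf R^a(z)$ into itself. Hence the relation $z'\in\overline{\mathbf R^a(z)}$ is transitive. Call $z,z'$ \emph{equivalent} if it holds in both directions. Every control set lies in one equivalence class.

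A control is \emph{interior} if its values lie in a compact subset of $\inn U$. Fix $u_*\in\inn U$. For $\delta\in(0,1)$ the set $U_\delta=(1-\delta)\overline U+\delta u_*$ is a compact convex subset of $\inn U$. An \emph{interior equilibrium} consists of a continuous map $\xi:\Omega\to\R^d$ and a Borel map $u_0$ from $\Omega$ into a compact subset of $\inn U$ such that, for every $\omega$, the function $\xi(\omega\cdot t)$ solves (\ref{sys}) with the control $u_0(\omega\cdot t)$.

\begin{lemma}\label{Lnec}
Suppose that there is a control set $D^a$ with nonvoid interior. Then the flow on $\Omega$ is minimal, the unconstrained system is controllable, and some solution with an interior control is bounded on $[0,\infty)$.
\end{lemma}

\begin{proof}
Choose a compact set $Z\subset D^a$ with nonvoid interior. A point $z\in Z$ can be kept in $D^a$ up to time $1$ and then be steered into $\inn Z$. The trajectory still ends in $\inn Z$ if its control $u$ is replaced by $(1-\delta)u+\delta u_*$ with small $\delta$, and $z$ by a nearby point. By compactness there are $\bar t$ and a compact set $U'\subset\inn U$ such that every $z\in Z$ can be steered into $Z$ in a time from $[1,\bar t]$ with a $U'$-valued control. Concatenation gives the bounded solution.

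\textbf{Claim.} Let $Y$ be a connected metric space with a continuous flow. Let $q:\Omega\times\R^d\to Y$ be continuous and open with $q(\varphi^a(t;z,u))=q(z)\cdot t$ for all $t,z,u$. Then $Y$ is compact and minimal.

Indeed, the forward orbit of each point of $q(Z)$ returns to $q(Z)$ along a sequence of times with gaps in $[1,\bar t]$. So the compact set $Y_0=q(Z)\cdot[0,\bar t]$ is forward invariant, and each forward orbit in $Y_0$ meets $q(Z)$. By Definition \ref{Dcs}(ii) the closure of such an orbit contains $q(Z)$, and hence $Y_0$. Thus $Y_0$ is the forward limit set of each of its points, so it is invariant and minimal. It has nonvoid interior because $q$ is open. Its boundary is therefore a closed invariant proper subset of $Y_0$, hence void. Connectedness gives $Y_0=Y$.

The claim, applied to the projection onto $\Omega$, yields minimality. Now let $P(\omega)$ be the orthogonal projection onto $N(\omega)$ and put $q(\omega,x)=(\omega,P(\omega)x)$. By Lemma \ref{Lcontr} this is a continuous open map onto the connected space $\mathcal N$. Formula (\ref{dual}) for $p\in N(\omega)$ shows that $q(\varphi^a(t;z,u))$ depends only on $t$ and $q(z)$. This defines a continuous flow on $\mathcal N$. By the claim $\mathcal N$ is compact, so it has rank zero.
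\end{proof}

The next lemma produces an interior equilibrium. The idea is to average long loops from $0$ to $0$ which violate the control restriction only for a bounded time.

\begin{lemma}\label{Laver}
Let the flow on $\Omega$ be minimal and the unconstrained system be controllable. Suppose that there are $\varepsilon,M>0$ such that, for all $\omega\in\Omega$, $p\in\R^d$, and $S>0$,
\begin{equation}
\int_0^S\Big[h(\omega\cdot t,p(t))-\varepsilon\|B(\omega\cdot t)^\top p(t)\|\Big]dt\ge-M\big(\|p(0)\|+\|p(S)\|\big). \label{fred}
\end{equation}
Then there is an interior equilibrium.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $\delta\,\mathrm{diam}\,U\le\varepsilon$ and fix $S>0$. For $\omega\in\Omega$ consider the convex set
\[
G=\{\varphi(S;\omega,x,u)-y\mid\|x\|\le M,\ \|y\|\le M,\ u\text{ has values in }U_\delta\}.
\]
By (\ref{dual}) and (\ref{fred}), $\sup_{g\in G}\langle p(S),g\rangle\ge0$ for every $p$. Hence $0\in\overline G$. So there are $x$ with $\|x\|\le M$ and a $U_\delta$-valued Borel control $u$ with $\|\varphi(S;\omega,x,u)\|<M+1$. This inequality persists on a neighborhood of $\omega$. Take a finite cover by such neighborhoods, with pairs $(x_i,u_i)$, and a subordinate continuous partition of unity $(\rho_i)$. For $t\in[0,S]$ put
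\[
w(t,\omega)=\sum\nolimits_i\rho_i(\omega)u_i(t),\qquad y(t,\omega)=\sum\nolimits_i\rho_i(\omega)\varphi(t;\omega,x_i,u_i).
\]
Then $y(\cdot,\omega)$ solves (\ref{sys}) with the $U_\delta$-valued control $w(\cdot,\omega)$. Its values at $t=0$ and $t=S$ have norm at most $M+1$.

Using (\ref{steer}) with $u=0$, extend this solution and its control to $\Delta=[-\tau,S+\tau]$ so that $y(-\tau,\omega)=y(S+\tau,\omega)=0$. On the two added intervals $w$ need not take values in $U$, but it is bounded by a constant $c$ independent of $S$ and $\omega$. Put $y=0$ and $w=0$ for $t\notin\Delta$. Then $y$ is continuous and $w$ is Borel on $\R\times\Omega$. With $\ell=S+2\tau$ define
\[
\xi(\omega)=\frac1\ell\int_\R y(t,\omega\cdot(-t))\,dt,\qquad u_0(\omega)=\frac1\ell\int_\R w(t,\omega\cdot(-t))\,dt .
\]
The map $\xi$ is continuous and $u_0$ is Borel. For fixed $s$ the function $y_s(r)=y(r-s,\omega\cdot s)$ is absolutely continuous on $\R$, with
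\[
\dot y_s(r)=A(\omega\cdot r)y_s(r)+B(\omega\cdot r)w(r-s,\omega\cdot s)+\mathbf 1_\Delta(r-s)f(\omega\cdot r).
\]
Integrate the corresponding integral equation over $s\in\R$ and divide by $\ell$. By Fubini's theorem $\xi(\omega\cdot r)$ solves (\ref{sys}) with the control $u_0(\omega\cdot r)$.

Finally, $\frac1S\int_0^Sw(t,\omega\cdot(-t))\,dt$ lies in $U_\delta$ and differs from $u_0(\omega)$ by at most $\frac{2\tau}{\ell}(c+\sup_{u\in U}\|u\|)$. For large $S$ the values of $u_0$ therefore lie in a compact subset of $\inn U$.
\end{proof}

Given an interior equilibrium, let $\Gamma$ be the graph of $\xi$, and define its reachable and controllable sets
\[
\mathcal R=\bigcup\nolimits_{z\in\Gamma}\mathbf R^a(z),\qquad\mathcal C=\{z\mid\mathbf R^a(z)\cap\Gamma\ne\varnothing\}.
\]
The uniqueness proof in the following lemma is the scaling argument from \cite[Theorem 4.6]{CSS}, centered at $\xi$.

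\begin{lemma}\label{Lsuff}
Let the flow on $\Omega$ be minimal, the unconstrained system be controllable, and $(\xi,u_0)$ be an interior equilibrium. Then $\mathcal R$ and $\mathcal C$ are open, and $D^a=\overline{\mathcal R}\cap\mathcal C$ is the only control set with nonvoid interior. Furthermore,
\begin{equation}
\overline{D^a}=\overline{\inn D^a}=\overline{\mathcal R\cap\mathcal C},\qquad D^a=\overline{D^a}\cap\mathcal C. \label{clos}
\end{equation}
\end{lemma}

\begin{proof}
The control $u_0(\omega\cdot t)+\Lambda(t,\omega)y$ has values in $U$ for small $y$, uniformly in $\omega$. By (\ref{steer}), both $\mathcal R$ and $\mathcal C$ thus contain an open neighborhood $O$ of $\Gamma$. Hence $\mathcal R$ is the union of the images, and $\mathcal C$ the union of the preimages, of $O$ under the homeomorphisms $\varphi^a(t;\cdot,u)$, $t\ge0$, $u\in\mathcal U$. Both sets are therefore open.

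Fix $z_0\in\Gamma$. By minimality $\Gamma\subset\overline{\mathbf R^a(z)}$ for every $z\in\Gamma$. Transitivity gives $\overline{\mathbf R^a(z_0)}=\overline{\mathcal R}$, and also $z_0\in\overline{\mathbf R^a(z)}$ for all $z\in\mathcal C$. Conversely, $z_0\in\overline{\mathbf R^a(z)}$ implies $z\in\mathcal C$, because $\mathcal C$ is a neighborhood of $z_0$. So $D^a=\overline{\mathcal R}\cap\mathcal C$ is the equivalence class of $z_0$. A trajectory which starts in $D^a$, reaches $\Gamma$, and then stays in $\Gamma$ remains in $D^a$. Thus $D^a$ is a control set, and its interior contains $\mathcal R\cap\mathcal C\supset\Gamma$. Openness of $\mathcal C$ gives $D^a\subset\overline{\mathcal R\cap\mathcal C}\subset\overline{\mathcal R}$, and (\ref{clos}) follows.

Let $D'$ be any control set and $z\in\inn D'$. For $\alpha\in(0,1]$ the homeomorphism $s_\alpha(\omega,x)=(\omega,(1-\alpha)\xi(\omega)+\alpha x)$ maps admissible trajectories to admissible trajectories, by convexity of $U$. Hence the neighborhood $s_\alpha(\inn D')$ of $s_\alpha(z)$ lies in one equivalence class. The class of $s_\alpha(z)$ is thus locally constant in $\alpha\in(0,1]$, hence constant. For small $\alpha$ it is $D^a$. So $D'\subset D^a$, and $D'=D^a$ by maximality.
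\end{proof}

\begin{theorem}\label{Texist}
The autonomized system has at most one control set with nonvoid interior. It has none unless the flow on $\Omega$ is minimal and the unconstrained system is controllable. If these two conditions hold, the following are equivalent:

(i) There is a control set with nonvoid interior.

(ii) For some $\omega$ and some interior control, (\ref{sys}) has a solution bounded on $[0,\infty)$.

(iii) There are $\varepsilon,M>0$ such that (\ref{fred}) holds for all $\omega$, $p$, and $S>0$.

(iv) There is an interior equilibrium.
\end{theorem}

\begin{proof}
In view of Lemmas \ref{Lnec}--\ref{Lsuff} it remains to show that (ii) implies (iii). Let $x(t)$ be a solution over $\omega_1$ with $\|x(t)\|\le M$ for $t\ge0$, such that the closed $\varepsilon$-balls around the control values $u(t)$ lie in $U$. For every adjoint solution over $\omega_1$,
\[
\tfrac{d}{dt}\langle p(t),x(t)\rangle\le h(\omega_1\cdot t,p(t))-\varepsilon\|B(\omega_1\cdot t)^\top p(t)\| .
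\]
Integration over $[r,r+S]$ gives (\ref{fred}) at the points $\omega_1\cdot r$, $r\ge0$. These are dense, and both sides of (\ref{fred}) are continuous in $\omega$.
\end{proof}

If $f=0$ and $0\in\inn U$, then (iv) holds with $\xi=0$ and $u_0=0$. In this case minimality and controllability are necessary and sufficient.

\section{The center subbundle\label{S4}}

Throughout this section the flow on $\Omega$ is minimal. All objects constructed here depend only on the homogeneous part. Consider the linear subspaces
\[
J^-(\omega)=\Big\{p\ \Big|\ \int_{-\infty}^0\|p(t)\|\,dt<\infty\Big\},\qquad J^+(\omega)=\Big\{p\ \Big|\ \int_0^\infty\|p(t)\|\,dt<\infty\Big\}.
\]
They satisfy $X^*(t,\omega)J^\pm(\omega)=J^\pm(\omega\cdot t)$, but their dimensions may vary with $\omega$. Put
\[
d^\pm=\min_{\omega\in\Omega}\dim J^\pm(\omega),\qquad\Omega_0=\{\omega\mid\dim J^-(\omega)=d^-,\ \dim J^+(\omega)=d^+\}.
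\]
Points of minimal dimension play a similar role for bounded solutions in Favard theory; cf. Campos, Obaya, and Tarallo \cite{COT}. We show that on $\Omega_0$ integrability forces uniform exponential decay. The last step of the proof is the argument of Datko \cite{Datko}.

\begin{lemma}\label{Lgen}
The set $\Omega_0$ is an invariant dense $G_\delta$ set. There are $c,\nu>0$ such that for all $\omega\in\Omega_0$ and $p\in J^\pm(\omega)$
\begin{equation}
\|X^*(\pm t,\omega)p\|\le ce^{-\nu t}\|p\|,\quad t\ge0. \label{decay}
\end{equation}
\end{lemma}

\begin{proof}
We treat $J^+$ and $\Omega_0^+=\{\omega\mid\dim J^+(\omega)=d^+\}$. Time reversal gives the same for $J^-$, and $\Omega_0$ is the intersection of the two sets.

The function $\sigma(\omega,p)=\int_0^\infty\|p(t)\|\,dt\in[0,\infty]$ is lower semicontinuous by Fatou's lemma. Since $\mathrm{Gr}_k$ is compact, the sets
\[
F_{k,n}=\{\omega\mid\text{there is }V\in\mathrm{Gr}_k\text{ with }\sigma(\omega,p)\le n\|p\|\text{ for all }p\in V\}
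\]
are closed; they are void for $k>d$. As $\sigma(\omega,\cdot)$ is a norm on $J^+(\omega)$, the union $\bigcup_nF_{k,n}$ is the set where $\dim J^+(\omega)\ge k$. Taking $k=d^++1$ shows that $\Omega_0^+$ is a $G_\delta$ set. It is nonvoid and invariant, hence dense.

Now take $k=d^+$. The sets $F_{k,n}$ cover $\Omega$, so by Baire's theorem one of them has nonvoid interior. By minimality and compactness $\Omega=F_{k,n}\cdot[-t_0,t_0]$ for some $t_0$. If $\sigma(\omega,p)\le n\|p\|$ and $|t|\le t_0$, then
\[
\sigma(\omega\cdot t,p(t))=\int_t^\infty\|p(s)\|\,ds\le(n+t_0e^{at_0})e^{at_0}\|p(t)\|.
\]
Hence $F_{k,n'}=\Omega$ for some $n'$. For $\omega\in\Omega_0^+$ the subspace $V$ in the definition of $F_{k,n'}$ must be $J^+(\omega)$.

Let $\omega\in\Omega_0^+$, $p\in J^+(\omega)$, and $g(t)=\int_t^\infty\|p(s)\|\,ds$. By invariance, $g(t)\le n'\|p(t)\|=-n'\dot g(t)$ for all $t$. Together with (\ref{point}) this gives, for $t\ge0$,
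\[
\|p(t)\|\le e^ag(t)\le e^ae^{-t/n'}g(0)\le e^an'e^{-t/n'}\|p\|.
\]
\end{proof}

The maps $J^\pm$ need not extend continuously from $\Omega_0$ to $\Omega$. As is customary in almost automorphic dynamics (cf. Shen and Yi \cite{SY}), we pass to the closure of their graph,
\[
\tO=\overline{\{(\omega,J^-(\omega),J^+(\omega))\mid\omega\in\Omega_0\}}\subset\Omega\times\mathrm{Gr}_{d^-}\times\mathrm{Gr}_{d^+}.
\]
This compact set is invariant under the flow induced by $X^*$. We write its points as $\tw=(\omega,V^-(\tw),V^+(\tw))$ and put $\pi(\tw)=\omega$.

\begin{proposition}\label{Pext}
(i) For every $\tw\in\tO$ estimate (\ref{decay}) holds for $p\in V^\pm(\tw)$. If such a $p$ is nonzero, then $\|p(t)\|\to\infty$ for $t\to\mp\infty$. In particular, $V^\pm(\tw)\subset J^\pm(\omega)$ and $V^-(\tw)\cap V^+(\tw)=\{0\}$.

(ii) The map $\pi$ is onto, and $\pi^{-1}(\omega)$ is a single point for $\omega\in\Omega_0$. The flow on $\tO$ is minimal.
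\end{proposition}

\begin{proof}
Estimate (\ref{decay}) passes to the closure. Applied at $\tw\cdot(\mp t)$ it gives $\|p\|\le ce^{-\nu t}\|p(\mp t)\|$ for $t\ge0$. This proves (i).

The image of $\pi$ is compact and dense. For $\omega\in\Omega_0$ the inclusions in (i) are equalities, since the dimensions agree. A nonvoid closed invariant subset of $\tO$ projects onto $\Omega$, so it contains the dense set $\pi^{-1}(\Omega_0)$.
\end{proof}

Thus $\tO$ is an almost one-to-one extension of $\Omega$. Define
\[
E^{+,0}(\tw)=V^-(\tw)^\perp,\quad E^{-,0}(\tw)=V^+(\tw)^\perp,\quad E^0(\tw)=E^{-,0}(\tw)\cap E^{+,0}(\tw).
\]
These spaces form $X$-invariant subbundles of $\tO\times\R^d$, and $E^{-,0}+E^{+,0}=\R^d$. We call the subbundle $\mathcal E^0$ with fibers $E^0(\tw)$ the \emph{center subbundle}. Its rank is $d-d^--d^+$. The next result characterizes it and compares it with the Sacker--Sell decomposition.

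\begin{proposition}\label{Pcenter}
(i) $\mathcal E^0$ is the smallest invariant subbundle of $\tO\times\R^d$ for which the quotient flow has an exponential dichotomy.

(ii) One has $E^0(\tw)\subset L^0(\omega)$. The rank of $\mathcal E^0$ is zero if and only if (\ref{hom}) has an exponential dichotomy over $\Omega$.

(iii) Suppose that $0$ does not lie in a spectral interval of positive length, or that $d\le2$ and the flow on $\Omega$ is uniquely ergodic. Then $\pi$ is a homeomorphism, $E^0=L^0$, and $E^{\pm,0}=L^\pm\oplus L^0$.
\end{proposition}

\begin{proof}
(i) The quotient flow for an invariant subbundle with fibers $F(\tw)$ is dual to the adjoint flow on $F(\tw)^\perp$. For $F=E^0$ this space is $V^-\oplus V^+$, and Proposition \ref{Pext} gives a dichotomy. Conversely, a dichotomy implies $F(\tw)^\perp\subset J^-(\omega)+J^+(\omega)$. Hence $E^0(\tw)\subset F(\tw)$ on $\pi^{-1}(\Omega_0)$, and by continuity everywhere.

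(ii) The inclusion follows from (i) with $F(\tw)=L^0(\omega)$. Under a dichotomy $L^0=\{0\}$, so $E^0=\{0\}$. If $E^0=\{0\}$, then by (i) there is no nontrivial bounded solution of (\ref{hom}), and Theorem \ref{TSS}(i) applies.

(iii) Assume the first condition and let $\omega\in\Omega_0$. Solutions of (\ref{hom}) starting at $x\in L^-(\omega)\oplus L^0(\omega)$ grow at most subexponentially for $t\to\infty$. For $p\in J^+(\omega)$, estimate (\ref{decay}) thus gives $\langle p,x\rangle=\langle p(t),X(t,\omega)x\rangle\to0$. Conversely, the adjoint flow on $(L^-\oplus L^0)^\perp$ is dual to the flow on $L^+$, so it decays exponentially. Hence $J^+=(L^-\oplus L^0)^\perp$ on $\Omega_0$, and likewise $J^-=(L^+\oplus L^0)^\perp$. The right hand sides are continuous on $\Omega$, so $\tO$ is their graph. This proves the assertion.

Assume the second condition. If $d^-=d^+=0$, then $\pi$ is a homeomorphism and $E^0=\R^d=L^0$ by (ii). If $d^-+d^+=d$, the first condition holds by (ii). Up to time reversal there remains the case $d=2$, $d^+=1$, $d^-=0$. Let $\lambda_1\le\lambda_2$ be the Lyapunov exponents of $X^*$ for the invariant measure on $\Omega$. Then $\lambda_2\ge0$, since otherwise Theorem \ref{TSS} gives $d^+=2$.

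Every ergodic measure on $\tO$ projects to this measure. So its exponents on the line bundles $V^+$ and $\R^2/V^+$ are $\lambda_1,\lambda_2$ in some order, and by (\ref{decay}) the one on $V^+$ is $\lambda_1$. By Theorem \ref{TSS}(iii) the two line bundles have spectra $\{\lambda_1\}$ and $\{\lambda_2\}$. If $\lambda\ne\lambda_1,\lambda_2$ and $e^{-\lambda t}p(t)$ is bounded on $\R$, it follows first that $p\in V^+$ and then that $p=0$. By Theorem \ref{TSS}(i) the spectrum of $X^*$ is finite. So is that of $X$, and the first condition holds.
\end{proof}

\section{Spectral characterization of the control set\label{S5}}

In this section we compute the control set with nonvoid interior. Whenever it exists, Theorem \ref{Texist} provides minimality, controllability, and an interior equilibrium $(\xi,u_0)$. Define
\begin{align*}
H^-(\omega,p)&=\int_{-\infty}^0h(\omega\cdot t,p(t))\,dt&&\text{for }p\in J^-(\omega),\\
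H^+(\omega,p)&=\int_0^\infty h(\omega\cdot t,-p(t))\,dt&&\text{for }p\in J^+(\omega).
\end{align*}
The following lemma uses the classical support function method; cf. \cite{SB}. It also shows that $\mathcal R$ and $\mathcal C$ do not depend on the equilibrium.

\begin{lemma}\label{Lfib}
Under the assumptions of Lemma \ref{Lsuff}, for every $\omega\in\Omega$,
\begin{align}
\mathcal R_\omega&=\{x\mid\langle p,x\rangle<H^-(\omega,p)\text{ for all }0\ne p\in J^-(\omega)\},\label{Rfib}\\
\mathcal C_\omega&=\{x\mid\langle p,x\rangle<H^+(\omega,p)\text{ for all }0\ne p\in J^+(\omega)\}.\label{Cfib}
\end{align}
\end{lemma}

\begin{proof}
Let $C_t$ be the set of $x$ with $\varphi(t;\omega,x,u)=\xi(\omega\cdot t)$ for some $u\in\mathcal U$. These sets are convex and increase with $t\ge0$, and their union is the open set $\mathcal C_\omega$. Choose $\varepsilon>0$ such that the closed $\varepsilon$-balls around the values of $u_0$ lie in $U$. Applying (\ref{dual}) first to the solutions starting in $C_t$ and then to $\xi$, we find
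\begin{align*}
\sup_{x\in C_t}\langle p,x\rangle&=\langle p(t),\xi(\omega\cdot t)\rangle+\int_0^th(\omega\cdot s,-p(s))\,ds\\
&\ge\langle p,\xi(\omega)\rangle+\varepsilon\int_0^t\|B(\omega\cdot s)^\top p(s)\|\,ds .
\end{align*}
If $p\notin J^+(\omega)$, the last line tends to $\infty$ by (\ref{obs}). If $p\in J^+(\omega)$, then $p(t)\to0$ by (\ref{point}), and the first line tends to $H^+(\omega,p)$. This determines the support function of $\mathcal C_\omega$. Formula (\ref{Cfib}) now follows from the separation theorem for open convex sets, and (\ref{Rfib}) follows by time reversal.
\end{proof}

Choose subbundles of $\tO\times\R^d$ with fibers $E^\pm(\tw)$ such that $E^{\pm,0}=E^\pm\oplus E^0$. One may always take orthogonal complements; under the assumptions of Proposition \ref{Pcenter}(iii) one may take $E^\pm=L^\pm$. Then $\R^d=E^-(\tw)\oplus E^0(\tw)\oplus E^+(\tw)$. Put
\[
K^\pm(\tw)=\{x\in E^\pm(\tw)\mid\langle p,x\rangle<H^\pm(\omega,p)\text{ for all }0\ne p\in V^\pm(\tw)\}.
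\]

\begin{theorem}\label{Tmain}
Suppose that the autonomized system has a control set $D^a$ with nonvoid interior. Then the sets $K^\pm(\tw)$ are nonvoid, convex, open in $E^\pm(\tw)$, and uniformly bounded, and the following assertions hold.

(i) For every $\omega\in\Omega$, with $\mathcal C_\omega$ given by (\ref{Cfib}),
\begin{equation}
(\overline{D^a})_\omega=\bigcup_{\tw\in\pi^{-1}(\omega)}\overline{K^-(\tw)}\oplus E^0(\tw)\oplus\overline{K^+(\tw)},\qquad D^a_\omega=(\overline{D^a})_\omega\cap\mathcal C_\omega. \label{main}
\end{equation}

(ii) For $\omega$ in the dense $G_\delta$ set $\Omega_0$ and the unique $\tw\in\pi^{-1}(\omega)$,
\[
D^a_\omega=\overline{K^-(\tw)}\oplus E^0(\tw)\oplus K^+(\tw),\qquad(\inn D^a)_\omega=K^-(\tw)\oplus E^0(\tw)\oplus K^+(\tw).
\]

(iii) If (\ref{hom}) has an exponential dichotomy over $\Omega$, then $D^a$ is bounded. Otherwise $\inn D^a$ is unbounded and every fiber of $\overline{D^a}$ contains an affine line.

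(iv) $D^a$ is dense in $\Omega\times\R^d$ if and only if $J^-(\omega_1)=J^+(\omega_2)=\{0\}$ for some $\omega_1,\omega_2\in\Omega$.
\end{theorem}

\begin{proof}
By Proposition \ref{Pext}(i) the integrals defining $H^\pm(\omega,p)$ converge uniformly on the compact sets
\begin{equation}
\{(\tw,p)\mid\tw\in\tO,\ p\in V^\pm(\tw),\ \|p\|=1\}. \label{sph}
\end{equation}
So $H^\pm$ is continuous and bounded there. The space $V^\pm$ is the annihilator of $E^0\oplus E^\mp$, hence its pairing with $E^\pm$ is nondegenerate, uniformly on the compact space $\tO$. Therefore the convex sets $K^\pm(\tw)$ are relatively open and uniformly bounded. Moreover, the set
\[
Q(\tw)=K^-(\tw)\oplus E^0(\tw)\oplus K^+(\tw)
\]
consists of all $x\in\R^d$ which satisfy, for both signs,
\begin{equation}
\langle p,x\rangle<H^\pm(\omega,p)\quad\text{for all }p\in V^\pm(\tw)\text{ with }\|p\|=1. \label{ineq}
\end{equation}
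Lemma \ref{Lfib} and Proposition \ref{Pext} now give
\begin{equation}
\xi(\omega)\in\mathcal R_\omega\cap\mathcal C_\omega\subset Q(\tw),\quad\text{and}\quad\mathcal R_\omega\cap\mathcal C_\omega=Q(\tw)\text{ for }\omega\in\Omega_0. \label{RCQ}
\end{equation}
In particular $K^\pm(\tw)\ne\varnothing$. Using segments ending in $\xi(\omega)$, one sees that $\overline{Q(\tw)}$ is described by (\ref{ineq}) with $\le$ in place of $<$.

(i) By continuity of $V^\pm$ and $H^\pm$, the set $\{(\tw,x)\mid x\in\overline{Q(\tw)}\}$ is closed. As $\tO$ is compact, its image $\mathcal Q$ in $\Omega\times\R^d$ is closed. The fibers of $\mathcal Q$ are the unions in (\ref{main}). By (\ref{RCQ}) it contains $\mathcal R\cap\mathcal C$, so (\ref{clos}) gives $\overline{D^a}\subset\mathcal Q$.

Conversely, let $x\in Q(\tw)$ and choose $\tw_k\to\tw$ with $\omega_k=\pi(\tw_k)\in\Omega_0$. By continuity of $H^\pm$ on the compact sets (\ref{sph}), the strict inequalities (\ref{ineq}) hold for $x$ at $\tw_k$ when $k$ is large. Then $(\omega_k,x)\in\mathcal R\cap\mathcal C$ by (\ref{RCQ}), and hence $(\omega,x)\in\overline{D^a}$. Taking closures gives $\mathcal Q\subset\overline{D^a}$. The second formula in (\ref{main}) is contained in (\ref{clos}).

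(ii) Here $(\overline{D^a})_\omega=\overline{Q(\tw)}$ and $\mathcal C_\omega=E^-(\tw)\oplus E^0(\tw)\oplus K^+(\tw)$, which gives $D^a_\omega$. Since $\mathcal R\cap\mathcal C$ is open and $Q(\tw)$ is open and convex,
\[
Q(\tw)=\mathcal R_\omega\cap\mathcal C_\omega\subset(\inn D^a)_\omega\subset\inn\overline{Q(\tw)}=Q(\tw).
\]

Assertion (iii) follows from (i), (ii), and Proposition \ref{Pcenter}(ii). By (i) and (ii), $D^a$ is dense exactly when $\mathcal E^0$ has rank $d$, that is, when $d^-=d^+=0$. This is (iv).
\end{proof}

For periodic systems the existence criterion becomes a Fredholm type condition, and the factors $Y^{\pm1}$ in (\ref{old}) disappear.

\begin{corollary}\label{Cper}
Let $A,B,f$ be bounded, measurable, and $T$-periodic, and let $\Omega=\R/T\mathbb Z$. A control set $D^a$ with nonvoid interior exists if and only if the unconstrained system is controllable and
\begin{equation}
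\int_0^Th(t,p(t))\,dt>0\quad\text{for every nontrivial $T$-periodic adjoint solution }p(\cdot). \label{perfred}
\end{equation}
In this case $D^a$ is unique, and for every phase $\omega$
\[
D^a_\omega=\overline{K^-_\omega}\oplus L^0(\omega)\oplus K^+_\omega,\qquad(\inn D^a)_\omega=K^-_\omega\oplus L^0(\omega)\oplus K^+_\omega .
\]
Here $L^-,L^0,L^+$ are the stable, center, and unstable Floquet subspaces, $K^-_\omega=\mathcal R_\omega\cap L^-(\omega)$, and $K^+_\omega=\mathcal C_\omega\cap L^+(\omega)$.
\end{corollary}

\begin{proof}
If $D^a$ exists, Theorem \ref{Texist} gives controllability and (\ref{fred}). For a nontrivial $T$-periodic $p(\cdot)$ take $S=nT$ and let $n\to\infty$. This yields $\int_0^Th(t,p(t))\,dt\ge\varepsilon\int_0^T\|B(t)^\top p(t)\|\,dt>0$.

Conversely, consider the convex set $G=\{\varphi(T;0,x,u)-x\mid x\in\R^d,\ u\in\mathcal U\}$. By (\ref{dual}), $\sup_{g\in G}\langle p(T),g\rangle$ is infinite if $p(T)\ne p(0)$, and equals $\int_0^Th(t,p(t))\,dt$ otherwise. So (\ref{perfred}) implies $0\in\inn G$. Let $g_*\in G$ correspond to $x=0$ and $u\equiv u_*$. For small $\delta>0$ there is $g\in G$ with $(1-\delta)g+\delta g_*=0$. This gives a periodic solution with a $U_\delta$-valued control, so condition (ii) of Theorem \ref{Texist} holds.

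Since $\Omega$ is a single orbit, $\Omega_0=\Omega$. The spectrum consists of the finitely many Floquet exponents. The formulas follow from Proposition \ref{Pcenter}(iii), Lemma \ref{Lfib}, and Theorem \ref{Tmain}(ii) with $E^\pm=L^\pm$.
\end{proof}

\section{The Poincar\'e sphere\label{S6}}

This section extends \cite[Theorem 5.3(ii)]{CSS}. Let $\mathbb S^{d,+}$ be the open upper hemisphere and $\mathbb S^{d,0}$ the equator of $\mathbb S^d\subset\R^{d+1}$. The homeomorphism
\[
e_P:\Omega\times\R^d\to\Omega\times\mathbb S^{d,+},\qquad e_P(\omega,x)=\Big(\omega,\frac{(x,1)}{\|(x,1)\|}\Big),
\]
transports the autonomized system and its control sets to $\Omega\times\mathbb S^{d,+}$.

\begin{theorem}\label{TP}
Suppose that the autonomized system has a control set $D^a$ with nonvoid interior. Then $D_P^a=e_P(D^a)$ is the only control set with nonvoid interior in $\Omega\times\mathbb S^{d,+}$. With the closure taken in $\Omega\times\mathbb S^d$,
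\[
\overline{\inn D^a_P}\cap(\Omega\times\mathbb S^{d,0})=\{(\pi(\tw),(s,0))\mid\tw\in\tO,\ s\in E^0(\tw),\ \|s\|=1\}.
\]
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem \ref{Texist}. By (\ref{clos}), the sets $\inn D_P^a$ and $e_P(\overline{D^a})$ have the same closure. By (\ref{main}), a point $(\omega,(s,0))$ of this closure is a limit of points $e_P(\pi(\tw_k),b_k+x_k)$ with bounded $b_k$, with $x_k\in E^0(\tw_k)$, and with $\|x_k\|\to\infty$. Then $x_k/\|x_k\|\to s$. Along a subsequence $\tw_k\to\tw\in\pi^{-1}(\omega)$, and so $s\in E^0(\tw)$.

Conversely, let $s\in E^0(\tw)$ be a unit vector. By (\ref{RCQ}) and (\ref{main}) the points $(\omega,\xi(\omega)+ks)$ lie in $\overline{D^a}$. Their images tend to $(\omega,(s,0))$ for $k\to\infty$.
\end{proof}

\section{Examples\label{S7}}

In both examples the flow is minimal, $f=0$, $B=I_d$, and $U$ is the closed unit ball. So $D^a$ exists and $h(\omega,p)=\|p\|$. The first example uses a classical type of almost periodic function with unbounded primitive. It shows that Theorem \ref{Tmain}(ii) can fail outside $\Omega_0$, even when $\pi$ is a homeomorphism.

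\begin{example}
\upshape
Let $\Omega$ be the hull of $\omega_0(t)=\sum_{n\ge1}2^{-n/2}\sin(2^{-n}t)$, and consider $\dot x=\omega(t)x+u$. The mean value of $\omega_0$ is zero, so the spectrum is $\{0\}$. Proposition \ref{Pcenter}(iii) and Theorem \ref{Tmain} give $\overline{D^a}=\mathcal E^0=\Omega\times\R$ and $D^a_\omega=\R$ for $\omega\in\Omega_0$. For $t\ge2$, keeping only the term with $2^n\le t<2^{n+1}$ shows
\[
\int_0^t\omega_0(s)\,ds=\sum_{n\ge1}2^{n/2}\big(1-\cos(2^{-n}t)\big)\ge(1-\cos1)\sqrt{t/2}.
\]
Hence $r=\int_0^\infty\exp\big(-\int_0^t\omega_0(s)\,ds\big)dt$ is finite, and (\ref{main}) gives $D^a_{\omega_0}=(-r,r)$. Thus the inclusion $\mathcal E^0\subset D^a$ contained in (\ref{old}) does not extend to almost periodic systems.
\end{example}

The second example shows that $\tO$ is needed. It builds a bounded discontinuous solution of an inhomogeneous equation from a solution decaying in both time directions. This mechanism is known from counterexamples in Favard theory; cf. Johnson \cite{J81} and Ortega and Tarallo \cite{OT}.

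\begin{example}
\upshape
There is a system with $d=3$ and continuous quasi-periodic $A$ such that
\begin{itemize}
\item $\mathcal E^0$ has rank $2$, whereas $L^0(\omega)=\R^3$ and no Lyapunov exponent for the invariant measure vanishes;
\item $\pi$ is not injective, and some fiber of $D^a$ is not convex.
\end{itemize}

\emph{Construction.} We use one consequence of the localization theorem of Fr\"ohlich, Spencer, and Wittwer \cite{FSW}: there are an irrational $\alpha$ and real numbers $k,\theta_0,\lambda$ such that
\[
-\ddot\psi-k^2\big(\cos2\pi t+\cos2\pi(\alpha t+\theta_0)\big)\psi=\lambda\psi
\]
has a nonzero real solution decaying exponentially for $t\to\pm\infty$.

Let $\Omega=\R^2/\mathbb Z^2$ with $(\theta_1,\theta_2)\cdot t=(\theta_1+t,\theta_2+\alpha t)$, and let $\omega_0=(0,\theta_0)$. Then $\zeta=(\psi,\dot\psi)$ solves $\dot\zeta=A_0(\omega_0\cdot t)\zeta$, where $A_0:\Omega\to\R^{2\times2}$ is continuous with trace zero. Since $\ddot\psi$, and hence $\dot\psi$, also decays exponentially, $\|\zeta(t)\|\le Ce^{-\beta|t|}$ for some $C,\beta>0$. Let $\pm\chi$ be the Lyapunov exponents of $A_0$ for Lebesgue measure. Fix $\gamma\in(0,\beta)$ with $\gamma\ne|\chi|$, and put $p_0(t)=e^{\gamma t}(\zeta(t),0)\in\R^3$. This function is bounded and integrable on $\R$. Replacing $\theta_0$ by $\theta_0-n\alpha$ and $\psi$ by $\psi(\cdot-n)$ with a large integer $n$, we may assume
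\begin{equation}
\int_{-\infty}^0\|p_0(t)\|\,dt<r_0:=\int_0^\infty\|p_0(t)\|\,dt. \label{shift}
\end{equation}
With $\{\cdot\}$ denoting the fractional part, define for $\omega=(\theta_1,\theta_2)$
\begin{align*}
\eta(\omega)&=\sum_{s\in\theta_1+\mathbb Z}\{\theta_2-\theta_0-\alpha s\}\,\zeta(s),\\
g(\omega)&=\sum_{s\in\theta_1+\mathbb Z}\{\theta_2-\theta_0-\alpha s\}\,\big(A_0(\omega_0\cdot s)-A_0(\omega)\big)\zeta(s).
\end{align*}
Both series converge uniformly, and $\eta$ is bounded. The scalar factor in a term jumps only where $\omega=\omega_0\cdot s$, and there the matrix factor vanishes. Hence $g$ is continuous. Termwise differentiation of
\[
\eta(\omega\cdot t)=\sum_{s\in\theta_1+\mathbb Z}\{\theta_2-\theta_0-\alpha s\}\,\zeta(s+t)
\]
gives $\frac d{dt}\eta(\omega\cdot t)=A_0(\omega\cdot t)\eta(\omega\cdot t)+g(\omega\cdot t)$. Define $A$ by
\[
-A(\omega)^\top=\gamma I_3+\begin{pmatrix}A_0(\omega)&g(\omega)\\0&0\end{pmatrix}.
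\]
The Lyapunov exponents of (\ref{hom}) are $-\gamma$ and $-\gamma\pm\chi$, and none is zero. The function $p_0$ is an adjoint solution over $\omega_0$. For every $\omega$ the function $e^{\gamma t}(\eta(\omega\cdot t),1)$ is an adjoint solution over $\omega$, so $d^-\ge1$.

\emph{The center subbundle.} Let $p(t)=e^{\gamma t}(y(t),0)$ be an adjoint solution over $\omega_0$ tending to $0$ in one time direction. The Wronskian $\det(y(t),\zeta(t))$ is constant, and its modulus is at most $C\|p(t)\|$ because $\gamma<\beta$. So it vanishes, and $p$ is a multiple of $p_0$. The third component of any adjoint solution is a multiple of $e^{\gamma t}$. Hence
\[
J^+(\omega_0)=J^-(\omega_0)\cap(\R^2\times\{0\})=\R p_0(0).
\]
As $p_0$ is bounded, Proposition \ref{Pext}(i) shows that $p_0(0)\notin V^\pm(\tw)$ for $\tw\in\pi^{-1}(\omega_0)$. It follows that $d^+=0$ and $d^-=1$. Thus $\mathcal E^0$ has rank $2$, and $J^-(\omega)=\R(\eta(\omega),1)$ on $\Omega_0$.

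Near $\omega_0$, take $\theta_1$ close to $0$ and $\theta_2$ close to $\theta_0$. Since $\alpha$ is irrational, only the term with $s=\theta_1$ in the series for $\eta$ is discontinuous at $\omega_0$. For $\omega\to\omega_0$ we therefore have $\eta(\omega)\to\eta(\omega_0)$ on the side $\theta_2-\theta_0-\alpha\theta_1\ge0$, and $\eta(\omega)\to\eta(\omega_0)+\zeta(0)$ on the other side. As $\Omega_0$ is dense, $\pi^{-1}(\omega_0)$ consists of exactly two points. Their spaces $V^-$ are spanned by
\[
p_1=(\eta(\omega_0),1)\quad\text{and}\quad p_2=p_1+p_0(0).
\]
By Proposition \ref{Pcenter}(ii), $L^0(\omega_0)$ contains the distinct planes $p_1^\perp$ and $p_2^\perp$. Hence $L^0(\omega)=\R^3$ for all $\omega$.

\emph{The control set.} Put $r_i=\int_{-\infty}^0\|X^*(t,\omega_0)p_i\|\,dt$ for $i=1,2$. By (\ref{shift}), $|r_2-r_1|<r_0$. In terms of the independent linear forms $y_0=\langle p_0(0),x\rangle$ and $y_1=\langle p_1,x\rangle$, formula (\ref{main}) reads
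\[
D^a_{\omega_0}=\{|y_0|<r_0\}\cap\big(\{|y_1|\le r_1\}\cup\{|y_0+y_1|\le r_2\}\big).
\]
For given $y_0\in(-r_0,r_0)$ the largest value of $y_1$ on this set is $\max(r_1,r_2-y_0)$. This function has a corner inside $(-r_0,r_0)$ and is not concave there. So $D^a_{\omega_0}$ is not convex. By Theorem \ref{TP}, the directions at infinity over $\omega_0$ form two distinct great circles.

By Proposition \ref{Pcenter}(iii), none of the phenomena $E^0\ne L^0$, noninjectivity of $\pi$, and nonconvexity of a fiber occurs for almost periodic systems with $d\le2$.
\end{example}

\end{document}
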